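# A TWOFOLD SAMPLE-SIZE GAP BETWEEN OPTIMAL AND POLYNOMIAL ESTIMATORS OF SEVERAL LARGE COVARIANCE MATRICES

Claude

*Autonomous unpublished manuscript*

Our aim is to decide whether spectral functions of separate and pooled sample covariance matrices always suffice for asymptotically best estimation when several populations are observed. They do not, even when the true covariance matrices commute and their eigenvalues are known.

We exhibit $k$ normal populations in dimension $n$ with common principal components, each sampled $N$ times. When $k$ and the condition number are large constants and $n\to\infty$, the relative quadratic risk behaves as follows.

| limit of $N/n$ | best estimator | best polynomial estimator of degree at most $cn/k$ |
|---|---|---|
| below $1/2$ | near 1 | near 1 |
| between $1/2$ and $1$ | near 0 | near 1 |
| above $1$ | near 0 | near 0 |

The lower bound in the last column covers arbitrary polynomials in the observations, and also all fixed expressions in resolvents of pooled matrices. We prove the last two rows for a model with only two populations as well. There the covariance matrices do not commute, and the size of the second sample is a large multiple of $n$. The bounds are unconditional, but they concern degree, not running time.

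Resolvents of pooled matrices were analysed by Serdobolskii [1] as a means of improving discriminant procedures. For one population, the best equivariant estimator only changes the sample eigenvalues, and its limit is known [2]. For one rotationally invariant matrix in additive noise, the best polynomial estimators converge to the analogous rule [3]. Common principal components are due to Flury [4], and linear pooling is studied in [5].

Gaps between statistical and low-degree thresholds are known for low-rank signals, including a negative Wishart spike [6] and a common subspace [7]. Degree as a measure of complexity in estimation is developed in [8]. Sharp thresholds at degree $n^\delta$ are obtained in [9] for signals built from independent variables. We know of no earlier gap in covariance estimation with an invariant prior and rank proportional to the dimension. Our polynomial bound comes from an induction on the degree. The threshold $1/2$ comes from the exponent 2 in an inequality of [10], which extends the spherical inequality of Carlen, Lieb and Loss.

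## Problem Setting

Let $k,r\ge3$ and $n=kr$. Identify $\mathbb R^n$ with $\mathbb R^k\otimes\mathbb R^r$, and define the rank $r$ projections
$$Q_j=e_je_j^T\otimes I_r\quad(j=1,\dots,k),\qquad J=k^{-1}\mathbf 1\mathbf 1^T\otimes I_r .$$
Fix $0<\theta<1$ and put $\eta=1-\theta$. For an orthogonal matrix $U$ write $A^U=UAU^T$. All populations are normal with mean zero, all observations are independent, and $U$ is the only unknown.

**Model I (common principal components).** Put $m=k$ and $P_\nu=Q_\nu$. There are $N$ observations from each of $k$ populations, with covariance matrices
$$\Sigma_\nu=I-\theta P_\nu^U,\qquad \nu=1,\dots,k.$$

**Model II (two populations).** Put $m=1$ and $P_1=J$. There are two samples, of sizes $N$ and $N_2$, with covariance matrices
$$\Sigma_1=I-\theta P_1^U,\qquad \Sigma_2=\sum_{j=1}^k jQ_j^U .$$

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the spectral norm, and $\|f\|^2=\mathbf E|f|^2$. Constants $c,C$ are positive and absolute unless their arguments are shown.

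The *relative risk* of an estimator $T=(T_1,\dots,T_m)$ is
$$\frac1{mr}\sum_{\nu\le m}\mathbf E\,|T_\nu-P_\nu^U|^2. \tag{1}$$
For $\nu\le m$ we have $\Sigma_\nu^{-1}=I+\theta\eta^{-1}P_\nu^U$. Thus (1) is the quadratic risk of estimating these covariance matrices, or their inverses, divided by the risk of the constant guess $I$.

Let $R$ be the least value of (1) when $U$ has the Haar distribution on $O(n)$. Let $R_D$ be the least value among estimators whose entries are polynomials of degree at most $D$ in the coordinates of all observations. Their coefficients may depend on everything except $U$. Averaging over $O(n)$ shows that $R$ and $R_D$ are also the minimax risks, and the best equivariant risks, in the two classes.

Put $G=O(n)$ in Model I. In Model II, let $G$ be the group of matrices ${\rm diag}(O_1,\dots,O_k)$ with $O_j\in O(r)$. A matrix function of the observations $X$ is *equivariant* if $T(OX)=T(X)^O$ for $O\in G$. A vector function is equivariant if $f(OX)=Of(X)$.

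## Polynomial Functions of Sample Vectors

We first reduce to equivariant functions of the samples $\nu\le m$, with $U=I$. Replace $T_\nu$ by
$$\bar T_\nu(X)=\mathbf E\,\big[U_0^T\,T_\nu(U_0X,U_0X')\,U_0\big]. \tag{2}$$
Here $U_0$ is Haar on $O(n)$, and $X'$ is an independent second sample with covariance $\sum jQ_j$. In Model I the argument $X'$ is absent. This averaging does not raise the degree. The function $\bar T_\nu$ is equivariant because $G$ preserves the law of $X'$. By Jensen's inequality, its risk at $U=I$ is at most the Haar-averaged risk of $T$.

So let $U=I$ in this section. Denote the vectors of sample $\nu\le m$ by $x_c$, $c\in\mathcal C_\nu$, and their covariance by $\Gamma_c=I-\theta P_\nu$. Adjoin one independent vector $x_0$ with covariance $\Gamma_0=I$. Write $x_c=\Gamma_c^{1/2}z_c$ with standard normal $z_c$, and let $\nabla_c$ be the gradient in $x_c$.

For independent standard normal variables $z_\alpha$, the adjoint of $\partial_\alpha$ is $\delta_\alpha=z_\alpha-\partial_\alpha$. The Hermite expansion gives
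$$\sum_\alpha\|\partial_\alpha u\|^2\le D\|u\|^2\qquad\text{if }\deg u\le D. \tag{3}$$
Integration by parts gives $\|\sum\delta_\alpha h_\alpha\|^2=\sum\|h_\alpha\|^2+\sum_{\alpha,\beta}\mathbf E\,\partial_\alpha h_\beta\,\partial_\beta h_\alpha$. Hence, with $\alpha,\beta$ ranging over any fixed set of indices,
$$\Big|\,\Big\|\sum_\alpha\delta_\alpha h_\alpha\Big\|^2-\sum_\alpha\|h_\alpha\|^2\Big|\le\sum_{\alpha,\beta}\|\partial_\alpha h_\beta\|^2. \tag{4}$$

**Lemma 1.** *Let $v_c$ be scalar polynomials of degree at most $D$, and let $g=\sum_{c\in\mathcal C_\nu}\nabla_cv_c$. Then*
$$\|(I-P_\nu)g\|^2\le(N+D)\sum_{c\in\mathcal C_\nu}\|v_c\|^2 .$$

*Proof.* Let $l$ index an orthonormal basis of the range of $I-P_\nu$. In these coordinates $x_{lc}=z_{lc}$, so $g_l=\sum_c\partial_{lc}v_c$ and
$$\sum_l\|g_l\|^2=\sum_c\mathbf E\Big[v_c\sum_l\delta_{lc}g_l\Big].$$
By (4) and (3),
$$\sum_c\Big\|\sum_l\delta_{lc}g_l\Big\|^2\le N\sum_l\|g_l\|^2+\sum_l\sum_{l',c}\|\partial_{l'c}g_l\|^2\le(N+D)\sum_l\|g_l\|^2 .$$
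The Schwarz inequality completes the proof. □

The next theorem shows that an equivariant polynomial vector cannot concentrate on the subspace to be estimated.

**Theorem 1.** *For every $0<\lambda<1$ there are $k_0(\lambda)$ and $\varepsilon=\varepsilon(\lambda)>0$ with the following property. In either model, suppose that*
$$\theta^2N/n\le\lambda,\qquad k\ge k_0(\lambda),\qquad 1\le D\le\varepsilon r,$$
*and put $\mu=4(1-\sqrt\lambda)^{-2}k^{-1}$. Then:*

$1^\circ$ *every equivariant polynomial vector $f$ of degree at most $D$ in the $x_c$, including $x_0$, satisfies $\|P_\nu f\|^2\le\mu\|f\|^2$ for $\nu\le m$;*

$2^\circ$ *$R_{D-1}\ge1-\mu$, for every $N_2$ in the case of Model II.*

*Proof.* Choose $k_0$ and $\varepsilon$ so that, for $k\ge k_0$, we have $\mu<1$ and
$$\frac{1-\sqrt\lambda}{2}\sqrt{1+\varepsilon}+(1+\sqrt\mu)\sqrt{\frac{\lambda+\varepsilon}{1-\mu}}\le\sqrt{(1-\varepsilon)(1-1/k)} . \tag{5}$$
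This is possible because, as $k\to\infty$ and $\varepsilon\to0$, the two sides tend to $(1+\sqrt\lambda)/2$ and $1$.

We prove $1^\circ$ by induction on the degree of $f$. An equivariant constant vector is zero, since $-I\in G$.

*Representation of $f$.* Let $Q$ take the single value $I$ in Model I, and the values $Q_1,\dots,Q_k$ in Model II. We claim that
$$f=\sum_{Q,c}Q(x_c-\nabla_c)v_{Qc}, \tag{6}$$
where the $v_{Qc}$ are $G$-invariant scalar polynomials of degree less than $\deg f$.

By the first fundamental theorem for the orthogonal group [11], an equivariant polynomial vector is a combination of its vector arguments with invariant polynomial coefficients. Apply this to each factor of $G$, and average the coefficients over $G$. We obtain $f=\sum Qx_cu_{Qc}$, with invariant $u_{Qc}$ of degree less than $\deg f$. The difference
$$f-\sum Q(x_c-\nabla_c)u_{Qc}=\sum Q\nabla_cu_{Qc}$$
is equivariant and has degree at most $\deg f-2$. Repeating the argument proves (6).

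Since $\Gamma_c-I=-\theta P_\nu$ for $c\in\mathcal C_\nu$, formula (6) splits as $f=F+\Delta$, where
$$F=\sum_{Q,c}Q(x_c-\Gamma_c\nabla_c)v_{Qc},\qquad \Delta=-\theta\sum_{Q}\sum_{\nu\le m}QP_\nu g_{Q\nu},\qquad g_{Q\nu}=\sum_{c\in\mathcal C_\nu}\nabla_cv_{Qc}.$$
Define
$$H_c=\sum_Qv_{Qc}Q,\qquad V^2=\sum_c\mathbf E\,{\rm tr}\,H_c^2=\sum_{Q,c}{\rm tr}\,Q\;\|v_{Qc}\|^2 .$$
In both models ${\rm tr}(P_\nu H_c^2)=k^{-1}{\rm tr}\,H_c^2$.

*Estimates for $F$.* Take $u=e\otimes e_i$, where $e\in\mathbb R^k$ and $e_i$ is a coordinate vector of $\mathbb R^r$. Then
$$u^TF=\sum_{l,c}\delta_{lc}h_{lc},\qquad h_c=\Gamma_c^{1/2}H_cu .$$
Every $h_c$ lies in the layer $\mathbb R^k\otimes e_i$, so (4) involves only derivatives in this layer.

Permutations of the $r$ layers belong to $G$ and commute with all $\Gamma_c$. Each $h_{lc}$ is a linear combination of the invariants $v_{Qc}$, so it is a symmetric function of the layers. One layer therefore contributes exactly the fraction $1/r$ of the left side of (3).

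It follows from (4) that $\|u^TF\|^2$ equals $\sum_c\mathbf E\,u^TH_c\Gamma_cH_cu$ up to a factor between $1-\varepsilon$ and $1+\varepsilon$. Both $\mathbb R^n$ and the range of $P_\nu$ have orthonormal bases consisting of such vectors $u$. Summing over these bases gives
$$\|F\|^2\ge(1-\varepsilon)(1-1/k)V^2,\qquad \|P_\nu F\|^2\le(1+\varepsilon)V^2/k. \tag{7}$$

*Estimate for $\Delta$.* Each $g_{Q\nu}$ is equivariant and has smaller degree than $f$. The induction hypothesis and Lemma 1 give
$$\|P_\nu g_{Q\nu}\|^2\le\frac{\mu}{1-\mu}\|(I-P_\nu)g_{Q\nu}\|^2\le\frac{\mu(N+D)}{1-\mu}\sum_{c\in\mathcal C_\nu}\|v_{Qc}\|^2 .$$
The $k$ summands of $\Delta$ lie in mutually orthogonal subspaces. In both models $|QP_\nu g|^2=n^{-1}{\rm tr}\,Q\;|P_\nu g|^2$ for every vector $g$. Consequently,
$$\|\Delta\|^2\le(\lambda+\varepsilon)\frac{\mu}{1-\mu}V^2. \tag{8}$$
Relations (7), (8) and (5) now yield
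$$\|P_\nu f\|\le\|P_\nu F\|+\|\Delta\|\le\sqrt\mu\,(\|F\|-\|\Delta\|)\le\sqrt\mu\,\|f\|.$$
This closes the induction.

For $2^\circ$, let $T_\nu$ be equivariant of degree at most $D-1$. Statement $1^\circ$, applied to $f=T_\nu x_0$, gives $\|P_\nu T_\nu\|^2\le\mu\|T_\nu\|^2$. Since ${\rm tr}(P_\nu T_\nu)\le\sqrt r\,|P_\nu T_\nu|$,
$$\mathbf E|T_\nu-P_\nu|^2\ge r-2\sqrt{r\mu}\,\|T_\nu\|+\|T_\nu\|^2\ge r(1-\mu).\qquad\square$$

## Integrals over the Orthogonal Groups

For $O\in G$, let $s_1,\dots,s_{mr}$ be the squared sines of the principal angles between the ranges of $P_\nu$ and $P_\nu^O$, taken over all $\nu\le m$. Put
$$L(O)=\sum_i\ln(1+s_i/\eta).$$
We have
$$\sum_{\nu\le m}|P_\nu^O-P_\nu|^2=2\sum_is_i,\qquad L(O)\ge\ln(1/\eta)\sum_is_i, \tag{9}$$
where the inequality follows from concavity of the logarithm. Define
$$d=\frac{n(n-r)}2,\quad p=\frac n4\qquad\text{in Model I},$$
$$d=\frac{(k-1)r(r-1)}2,\quad p=\frac12\Big\lceil\frac{n+3r}2\Big\rceil\qquad\text{in Model II}.$$
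The number $d$ is the dimension of the $G$-orbit of $(P_1,\dots,P_m)$.

We use three known facts about a Haar matrix $O\in O(l)$.

(a) Split the columns into at least two groups, and let $\varphi_a\ge0$ depend only on the columns in group $a$. Then $\mathbf E\prod\varphi_a\le\prod(\mathbf E\varphi_a^2)^{1/2}$. This is [10, Proposition 11], applied to each component of $O(l)$.

(b) For $0<t\le1$, the probability that $\|O-I\|_{\rm op}\le t$ lies between $(ct)^{l(l-1)/2}$ and $(Ct)^{l(l-1)/2}$ [12].

(c) If $W$ consists of $r$ columns of $O$ and $\Gamma$ is positive definite, then $\mathbf E\det(W^T\Gamma W)^{-l/2}=(\det\Gamma)^{-r/2}$. This is the normalization of the matrix angular central Gaussian density [13].

We also use the bounds $\ln(x-1)\le\psi(x)\le\ln x$, $x>1$, for the digamma function.

**Lemma 2.** *Let $O$ be Haar on $G$. Then:*

$1^\circ$ $\mathbf P(\max s_i\le\eta)\ge C^{-mnr}\eta^{d/2}$;

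$2^\circ$ $\mathbf E\,e^{-pL}\le\eta^{d/2}$ *in Model I, and* $\mathbf E\,e^{-pL}\le(k^2\eta)^{d/2}$ *in Model II;*

$3^\circ$ *in Model I, if $0<2t<n-2r-2$, then*
$$\mathbf E\prod_is_i^{-t/2}\le\Big(\frac{n-2r}{n-2r-2-2t}\Big)^{kr^2/4}.$$

*Proof.* Suppose that $O'\in G$ commutes with every $P_\nu$ and that $\|O-O'\|_{\rm op}\le\sqrt\eta$. Then $\|(I-P_\nu)OP_\nu\|_{\rm op}\le\sqrt\eta$, so all $s_i\le\eta$.

In Model II take $O'=I_k\otimes O_1$ and apply (b) to the $k-1$ independent matrices $O_1^TO_j$. In Model I, fact (b) shows that the block diagonal subgroup $O(r)^k$ contains at least $(C\sqrt\eta)^{-kr(r-1)/2}$ points at mutual distances at least $\sqrt\eta$. The balls of radius $\sqrt\eta/3$ about these points in $O(n)$ are disjoint. Each has measure at least $(c\sqrt\eta/3)^{n(n-1)/2}$. This proves $1^\circ$.

Consider $2^\circ$ in Model I. Let $W$ be the $\nu$-th group of $r$ columns of $O$. The eigenvalues of $W^T(I-\theta P_\nu)W$ are the $r$ numbers $\eta+\theta s_i$ belonging to this group. By (c), the product of their powers $-n/2$ has expectation $\eta^{-r^2/2}$. By (a),
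$$\mathbf E\,e^{-nL/4}\le\eta^{n^2/4}\,\mathbf E\prod_i(\eta+\theta s_i)^{-n/4}\le\eta^{n^2/4-kr^2/4}=\eta^{d/2}.$$

In Model II the $s_i$ are the eigenvalues of $I-M^TM$, where $M=k^{-1}\sum O_j$. By invariance we may set $O_1=I$. Then
$$I-M^TM=k^{-2}\sum_{j<j'}(O_j-O_{j'})^T(O_j-O_{j'})\ \ge\ B:=k^{-2}\sum_{j\ge2}(O_j-I)^T(O_j-I).$$
Let $Y$ be an independent standard $r\times r$ Wishart matrix with $2p$ degrees of freedom, with eigenvalues $y_i$ and orthonormal eigenvectors $u_i$. Its Laplace transform gives
$$e^{-pL}\le\det(I+B/\eta)^{-p}=\mathbf E_Y\prod_{j\ge2}\prod_{i\le r}\exp\Big(-\frac{y_i|O_ju_i-u_i|^2}{2k^2\eta}\Big). \tag{10}$$

For a unit vector $u$, the variable $|O_ju-u|^2/4$ has the law ${\rm Beta}(h,h)$ with $h=(r-1)/2\ge1$. Bounding the factor $(1-x)^{h-1}$ in its density by 1, we find, for $t>0$,
$$\mathbf E\,e^{-t|O_ju-u|^2}\le\frac{\Gamma(2h)}{\Gamma(h)}(4t)^{-h}\le(r/t)^h .$$
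Fix $Y$, and apply (a) to the vectors $O_ju_1,\dots,O_ju_r$ for each $j$. With $q=(k-1)h/2$, so that $qr=d/2$, relation (10) gives
$$\mathbf E\,e^{-pL}\le(rk^2\eta)^{qr}\,\mathbf E(\det Y)^{-q}.$$
The determinant is a product of $r$ independent variables $\chi^2_l$ with $l\ge2p-r+1$. For these $l$ we have $l-2q-2\ge r$, and hence
$$\mathbf E(\chi_l^2)^{-q}=\frac{\Gamma(l/2-q)}{2^q\,\Gamma(l/2)}\le(l-2q-2)^{-q}\le r^{-q}.$$
This proves $2^\circ$.

For $3^\circ$, the product of the $s_i$ in one group is $\det(W^T(I-P_\nu)W)$. It has Wilks' distribution: it is distributed as a product of independent variables $b_i\sim{\rm Beta}(a_i,r/2)$, where $a_i=(n-r-i+1)/2$ and $i=1,\dots,r$. We have
$$\ln\mathbf E\,b_i^{-t}=\int_0^{r/2}\big[\psi(a_i+u)-\psi(a_i-t+u)\big]\,du\le\frac r2\ln\frac{n-2r}{n-2r-2-2t}.$$
Sum over $i$, and apply (a) to the $k$ groups. □

## Risk of the Best Equivariant Estimator

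The lower bound passes from the second moment of a likelihood ratio to an estimation risk, in the manner of the all-or-nothing arguments of [14].

**Theorem 2.** *In Model I, let $N'$ be an integer with $N<N'<(n-2r-2)/2$. Then*
$$R\ge1-\frac{r}{\theta^2(N'-N)}\,\ln\frac{n-2r}{n-2r-2-2N'} .$$

*Proof.* Let $\mathbb P$ be the law of $N'$ observations from each population, with $U$ Haar. Let $\mathbb Q$ be the law under which all these vectors are independent and standard normal.

Take the likelihood ratios of $\mathcal N(0,I-\theta P)$ and $\mathcal N(0,I-\theta P')$ with respect to $\mathcal N(0,I)$. A Gaussian integration shows that their product has expectation $\det(I-\theta^2PP')^{-1/2}$ under $\mathcal N(0,I)$. Hence the relative entropy satisfies
$${\rm KL}(\mathbb P\,\|\,\mathbb Q)\le\ln\mathbf E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2=\ln\mathbf E\prod_i(1-\theta^2+\theta^2s_i)^{-N'/2}\le\ln\mathbf E\prod_is_i^{-N'/2}. \tag{11}$$

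Let $\xi_t$ consist of the $t$-th observations from all $k$ populations. The best estimator is $T_\nu=\mathbf E(P_\nu^U\mid\xi_1,\dots,\xi_N)$, and
$$R=1-n^{-1}\sum_\nu\|T_\nu\|^2 .$$
For $t>N$, the law of $\xi_t$ given $\xi_1,\dots,\xi_N$ is centred. Its covariance is block diagonal, with blocks $I-\theta T_\nu$.

The normal law maximizes entropy for a given covariance. So a centred law with covariance $I-A$, $0\le A<I$, has relative entropy with respect to the standard normal law at least
$$-\tfrac12\big[{\rm tr}\,A+\ln\det(I-A)\big]\ge|A|^2/4 .$$
By convexity, conditioning also on $\xi_{N+1},\dots,\xi_{t-1}$ can only increase the expected relative entropy. The chain rule therefore gives
$${\rm KL}(\mathbb P\,\|\,\mathbb Q)\ge(N'-N)\frac{\theta^2}4\sum_\nu\|T_\nu\|^2 .$$
Combine this with (11) and Lemma 2, $3^\circ$. □

For the upper bound, let $dO$ be the Haar probability measure on $G$, and define
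$$Z(O)=\sum_{\nu\le m}\sum_{c\in\mathcal C_\nu}|P_\nu^Ox_c|^2,\qquad \mathcal Z=\int_Ge^{-Z(O)/(2\eta)}\,dO,$$
$$\pi(dO)=\mathcal Z^{-1}e^{-Z(O)/(2\eta)}\,dO,\qquad \widehat T_\nu=\int_GP_\nu^O\,\pi(dO). \tag{12}$$

**Theorem 3.** *Suppose that $N>2p$. There are absolute constants $C,C_0$ such that:*

$1^\circ$ *in Model I,*
$$R\le\frac{C(N+n)}{(N-2p)\ln(1/\eta)};$$

$2^\circ$ *in Model II, if $N_2\ge C_0k^4\eta^{-2}n$, then*
$$R\le\frac{C(N+n\ln k)}{(N-2p)\ln(1/\eta)}+\eta^2+8e^{-n}.$$

*Proof.* First suppose that $U\in G$. We allow the observations to have covariance matrices $\Sigma'_\nu$ satisfying only
$$\Sigma_\nu/2\le\Sigma_\nu'\le2\Sigma_\nu,\qquad\nu\le m. \tag{13}$$
The estimator (12) is equivariant, so we may take $U=I$.

Since $\Sigma_\nu'\ge(I-P_\nu)/2$, Gaussian integration gives, for each fixed $O$,
$$\mathbf E\,e^{-Z(O)/(2\eta)}\le\prod_i\Big(1+\frac{s_i}{2\eta}\Big)^{-N/2}\le2^{Nmr/2}e^{-NL(O)/2}. \tag{14}$$
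On the set $\{\max s_i\le\eta\}$ we have $\mathbf EZ(O)\le2N\sum(\eta+\theta s_i)\le4Nmr\eta$. Restrict the integral $\mathcal Z$ to this set. Jensen's inequality and Lemma 2, $1^\circ$, give
$$\mathbf E\ln\mathcal Z\ge\frac d2\ln\eta-Cmnr-2Nmr. \tag{15}$$

Two further applications of Jensen's inequality, followed by (14), give
$$\Big(\frac N2-p\Big)\mathbf E\int L\,d\pi\le\mathbf E\ln\int e^{(N/2-p)L}\,d\pi\le\ln\Big(2^{Nmr/2}\int e^{-pL}\,dO\Big)-\mathbf E\ln\mathcal Z .$$
Insert (15) and Lemma 2, $2^\circ$. The terms containing $\ln\eta$ cancel exactly. What remains is at most $Cmr(N+n)$ in Model I, and at most $Cmr(N+n\ln k)$ in Model II.

By convexity and (9), the risk of $\widehat T$ is at most
$$\frac{2}{mr\ln(1/\eta)}\,\mathbf E\int L\,d\pi .$$
This proves $1^\circ$. It also bounds the risk in Model II by the first term of $2^\circ$, provided that $U\in G$ and (13) holds.

For general $U$ in Model II, we use the second sample to locate the blocks. Let $S_2$ be the mean of $xx^T$ over that sample. With probability at least $1-2e^{-n}$,
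$$\|S_2-\Sigma_2\|_{\rm op}\le Ck\sqrt{n/N_2}$$
(see [15]). Let $\widehat U$ be an orthogonal matrix of eigenvectors of $S_2$, ordered by increasing eigenvalue. The distinct eigenvalues of $\Sigma_2$ are a unit apart. On the event above, spectral perturbation therefore gives
$$\|Q_j^{\widehat U}-Q_j^U\|_{\rm op}\le Ck\sqrt{n/N_2}\qquad\text{for all }j.$$

Let $\Omega$ be the orthogonal polar factor of $\sum_jQ_j^UQ_j^{\widehat U}$. It conjugates each $Q_j^{\widehat U}$ into $Q_j^U$. If $C_0$ is large, then $\|\Omega-I\|_{\rm op}\le\eta/4$. Thus
$$\widehat U^TU=\Omega'O_0,\qquad \Omega'=\widehat U^T\Omega\widehat U,\qquad O_0=\widehat U^T\Omega^TU\in G .$$

Condition on the second sample. The vectors $\widehat U^Tx_c$ of the first sample have a covariance within $\eta/2$, in spectral norm, of $I-\theta J^{O_0}\ge\eta I$. So (13) holds with $O_0$ in place of $U$. Apply (12) to these vectors and conjugate the result by $\widehat U$.

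The two targets satisfy $|J^{\Omega'O_0}-J^{O_0}|\le\eta\sqrt r/2$. On the exceptional event the normalized loss is at most 4. These two bounds account for the remaining terms in $2^\circ$. □

## Limit Risks under Increasing Dimension

Consider a sequence of problems of either model, subject to the following conditions.

A. The parameters $k$ and $\theta$ are fixed, and $r\to\infty$.

B. $N/n\to\rho\in(0,\infty)$.

C. In Model II, $N_2\ge C_0k^4\eta^{-2}n$.

Let $S_\nu$ be the mean of $xx^T$ over sample $\nu$. Call an estimator *spectral* if it is obtained from $I$ and the $S_\nu$ by a finite formula that does not depend on $n$. The permitted operations are linear combinations, products, normalized traces, and bounded continuous functions of symmetric matrices. This class contains the pooled resolvents $(I+\sum t_\nu S_\nu)^{-1}$, $t_\nu\ge0$, and all their products.

**Theorem 4.** *Under conditions A–C:*

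$1^\circ$ *in Model I, if $\rho<1/2$, then $\liminf R\ge1-C(\rho)/(\theta^2k)$;*

$2^\circ$ *in Model I, if $\rho>1/2$, then $\limsup R\le C(\rho)/\ln(1/\eta)$; in Model II, if $\rho>1/2+3/(2k)$, then $\limsup R\le C(\rho,k)/\ln(1/\eta)$;*

$3^\circ$ *in both models, if $\rho\theta^2<\lambda<1$, $k\ge k_0(\lambda)$ and $D+1\le\varepsilon(\lambda)n/k$, then*
$$\liminf R_D\ge1-\frac4{(1-\sqrt\lambda)^2k},$$
*and the same lower bound holds for the risk of every spectral estimator;*

$4^\circ$ *in both models, if $\rho>1$, then $\limsup R_D\le C(\rho)\eta$ for some $D=D(\rho,k,\eta)$ independent of $n$.*

*Proof.* For $1^\circ$, put $\rho'=(\rho+1/2)/2$ and $N'=\lfloor\rho'n\rfloor$. If $k\ge4/(1-2\rho')$, the logarithm in Theorem 2 is at most $\ln(2/(1-2\rho'))+o(1)$, and the assertion follows. For smaller $k$ it is trivial once $C(\rho)$ is enlarged.

Statement $2^\circ$ follows from Theorem 3, since $\eta^2\le1/\ln(1/\eta)$.

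The first part of $3^\circ$ is Theorem 1. For the second part we use the standard bounds for Gaussian matrices [15]. There is a constant $b$ such that all $\|S_\nu\|_{\rm op}\le b$ outside an event of exponentially small probability. Each moment of these norms is bounded uniformly in $n$.

Replace the continuous functions in a spectral formula by polynomial approximations. This gives a polynomial estimator of degree independent of $n$. On the event $\max\|S_\nu\|_{\rm op}\le b$, it is as close as we wish to the given estimator in spectral norm. The complementary event contributes $o(1)$ to both risks. Since $k$ is fixed, the two risks are asymptotically as close as we wish, and Theorem 1 applies.

For $4^\circ$ we construct a polynomial in $S_\nu$, so we may take $U=I$. Write $P=P_\nu$ and $S_\nu=\Gamma^{1/2}S_0\Gamma^{1/2}$, where $\Gamma^{1/2}=I-P+\sqrt\eta P$. Outside an event of exponentially small probability, the spectrum of $S_0$ lies in an interval $[a,b]\subset(0,\infty)$ depending only on $\rho$.

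The matrix $S'=(I-P)S_0(I-P)$ vanishes on the range of $P$, and its other eigenvalues lie in $[a,b]$. Thus $\varphi(S')=P$ for $\varphi(x)=\max(1-x/a,0)$. A Lipschitz function of a symmetric matrix has the same Lipschitz constant in the Frobenius norm, so
$$|\varphi(S_\nu)-P|\le a^{-1}|S_\nu-S'|\le3ba^{-1}\sqrt{\eta r}.$$
Replace $\varphi$ by a polynomial within $\sqrt{\eta/k}$ of it on $[0,b]$. This adds at most $\sqrt{\eta r}$ to the error. The exceptional event again contributes $o(1)$. □

In particular, let $1/2<\rho<1$ and $\gamma>0$. Fix $\lambda\in(\rho,1)$, choose $k$ large, and then choose $\eta$ small. In both models,
$$\limsup R\le\gamma,\qquad\liminf R_D\ge1-\gamma\quad\text{whenever } D+1\le\varepsilon(\lambda)n/k .$$
In Model I, statements $1^\circ$ and $4^\circ$ show that neither end of this interval can be moved outward in the limit $k\to\infty$, $\eta\to0$. We have not proved $1^\circ$ for Model II. We also do not know whether a gap occurs for two populations with commuting covariance matrices.

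**Example.** The gap carries over to linear discrimination. Let $1/2<\rho<1$, and let $k$ be large enough for $2^\circ$ and $3^\circ$ to apply with some $\lambda\in(\rho,1)$. Suppose that the samples are used to separate the classes $\mathcal N(\pm a,\Sigma_1)$. Here $a=x_0/\sqrt n$ is known, with $x_0$ standard normal and independent of $U$ and the samples. Measure a rule $w^Tx$ by the signal-to-noise ratio
$$K(w)=\frac{(\mathbf E\,w^Ta)^2}{\mathbf E\,w^T\Sigma_1w},$$
where the expectations include the Haar matrix $U$. The rule $w=a$ ignores the samples and has $K=(1-\theta/k)^{-1}$.

Let $w$ be any polynomial in $a$ and the observations, of degree at most $\varepsilon(\lambda)r$. The vector version of the averaging (2) preserves the numerator of $K$ and does not increase its denominator. Since $\mathbf E|a|^2=1$ and $\Sigma_1\ge I-P_1$ at $U=I$, Theorem 1 gives, for large $n$,
$$K(w)\le(1-\mu)^{-1}=1+O(1/k),$$
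uniformly in $\eta$.

Now take $w=T_1a$, with the estimator $T_1$ constructed in Theorem 3, and put $\gamma_n=r^{-1}\mathbf E|T_1-P_1^U|^2$. By the symmetry between populations in Model I, the bounds of Theorem 3 apply to $\gamma_n$ in both models. Since ${\rm tr}\,T_1=r$, we have $\mathbf E\,w^Ta=1/k$ and $\mathbf E\,w^T\Sigma_1w\le2(\eta+\gamma_n)/k$. Therefore
$$\liminf K(T_1a)\ge c(\rho,k)\ln(1/\eta).$$
For fixed $k$, these samples permit an unbounded improvement of the linear discriminant rule as $\eta\to0$. Polynomial rules of degree up to $\varepsilon(\lambda)n/k$ gain at most a factor $1+O(1/k)$.

## References

1. V. Serdobolskii, *Multivariate Statistical Analysis: A High-Dimensional Approach*, Kluwer, 2000, Chapter 3.
2. O. Ledoit, S. Péché, Eigenvectors of some large sample covariance matrix ensembles, *Probab. Theory Related Fields* 151 (2011).
3. G. Semerjian, Matrix denoising: Bayes-optimal estimators via low-degree polynomials, arXiv:2402.16719.
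4. B. Flury, Common principal components in $k$ groups, *J. Amer. Statist. Assoc.* 79 (1984).
5. E. Raninen, D. Tyler, E. Ollila, Linear pooling of sample covariance matrices, arXiv:2008.05854.
6. A. Bandeira, D. Kunisky, A. Wein, Computational hardness of certifying bounds on constrained PCA problems, arXiv:1902.07324.
7. J. Agterberg, Statistically and computationally optimal estimation and inference of common subspaces, arXiv:2606.06483.
8. T. Schramm, A. Wein, Computational barriers to estimation from low-degree polynomials, *Ann. Statist.* 50 (2022).
9. Y. Sohn, A. Wein, Sharp phase transitions in estimation with low-degree polynomials, arXiv:2502.14407.
10. F. Barthe, D. Cordero-Erausquin, M. Ledoux, B. Maurey, Correlation and Brascamp–Lieb inequalities for Markov semigroups, arXiv:0907.2858.
11. H. Weyl, *The Classical Groups*, Princeton University Press, 1939.
12. S. Szarek, Metric entropy of homogeneous spaces, *Banach Center Publ.* 43 (1998).
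13. Y. Chikuse, The matrix angular central Gaussian distribution, *J. Multivariate Anal.* 33 (1990).
14. G. Reeves, J. Xu, I. Zadik, The all-or-nothing phenomenon in sparse linear regression, *Proc. COLT*, 2019.
15. R. Vershynin, Introduction to the non-asymptotic analysis of random matrices, arXiv:1011.3027.
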